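\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}
\title{A Short Proof of a Sufficient Condition for Practical Synchronization in Kuramoto Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of oscillators with different intrinsic frequencies can be driven to synchrony by pinning some of its nodes to a reference signal. For Kuramoto networks with symmetric positive coupling, Clark, Alomair, Bushnell, and Poovendran based a method for choosing these nodes on the following theorem: if the phases remain in a safe invariant set and eventually stay within $\gamma\leq\pi/4$ of the reference, then they converge to an equilibrium. Their proof passes to the frequency dynamics and invokes a theorem on time-varying consensus. We give a self-contained proof of a few lines, using a classical argument for convex gradient flows. It covers the whole range of $\gamma$, including the endpoint $\pi/4$, where the original proof has a gap. We also derive their two graph criteria for the hypotheses of the theorem from a single inequality. Each criterion is proved with an amendment, and examples show why the amendments are needed.
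\end{abstract}

\section{Introduction}
\label{sec:intro}
Generators in a power grid, clocks in a wireless network, and populations of neurons all depend on many oscillating units keeping a common rhythm. The Kuramoto model describes such systems by giving each node an intrinsic frequency and a sinusoidal coupling to its neighbors. When the coupling alone does not produce synchrony, a designer can tie selected nodes to an external reference and rely on them to entrain the rest.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} developed a framework for selecting these input nodes. Its guarantee of synchronization comes from \cite[Theorem 2]{clark}, which we call the main theorem. That theorem turns bounds on the phases into convergence to an equilibrium. The algorithms and graph constructions of \cite{clark} are ways of establishing its hypotheses.

The original proof differentiates the dynamics, adjoins an auxiliary node, and applies Moreau's theorem \cite{moreau} to the resulting time-varying linear system. Most of the work is therefore done by the cited theorem. In this paper, we show that none of these steps is needed. The contributions are the following.
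\begin{itemize}
\item We prove the main theorem under its original assumptions (symmetric positive coupling and tolerance $0\leq\gamma\leq\pi/4$). The proof uses only compactness of a box and the fact that a convex function lies above its tangent planes.
\item We show that the same proof gives convergence of every bounded trajectory whose phase differences across edges are eventually at most $\pi/2$ on the circle. In this setting, convergence need not be exponential.
\item We give direct proofs of amended forms of the two connectivity criteria \cite[Theorems 5 and 6]{clark}, without the verification algorithms of \cite{clark}. The first has a larger set of starting nodes than the original. The second has weights that can differ from the original ones, but only if some safety bound exceeds $\pi/2$.
\end{itemize}

Section \ref{sec:related} discusses earlier proofs and the origin of our argument. Section \ref{sec:model} sets up the model. Section \ref{sec:conditions} proves the main theorem. Section \ref{sec:graph}, which that proof does not use, treats the connectivity criteria. Section \ref{sec:conclusion} concludes.

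\section{Related Work}
\label{sec:related}
A standard route to frequency synchronization treats the frequencies as a consensus system with weights $K_{uv}\cos(\theta_v-\theta_u)$ \cite{chopra,dorfler}. This is the route of \cite{clark}, and of the later extension to signed networks \cite[Lemma 2]{sahabandu}. One bounds the weights away from zero, obtains exponential decay of the frequencies from Moreau's theorem or a Laplacian eigenvalue estimate, and integrates to get convergence of the phases. The hypotheses of the main theorem give the lower bound $K_{uv}\cos 2\gamma$, which vanishes at $\gamma=\pi/4$. This value is allowed in \cite{clark} and is used in its neuronal example, but the proof there does not establish the uniform positive bound that Moreau's theorem then requires.

A second route starts from the potential of van Hemmen and Wreszinski \cite{vanhemmen}. LaSalle's principle shows that a bounded trajectory approaches the set of equilibria \cite[Proposition 1]{gushchin}. Convergence to a single point takes a further step, such as showing that the equilibria are isolated, finding a stable equilibrium in the limit set \cite[Section 8.3]{haraux}, or applying the {\L}ojasiewicz inequality (see, e.g., \cite{ha}).

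We use the same potential, together with the well-known fact that it is convex where neighboring phases differ by at most $\pi/2$. Convergence of convex gradient flows is classical \cite{bruck}. The particular device we use is that the distance to a cluster point cannot increase. The closest source we know for it is Daniilidis, Ley, and Sabourau \cite[Propositions 2.2 and 6.2]{dls}, and we claim no novelty for the device. Our observation is that it proves the main theorem outright. In contrast to the first route, it needs no estimate involving the graph. In contrast to the second, it needs no information about equilibria, not even that one exists. The augmented graph and the two classes of subgraphs in Section \ref{sec:graph} are due to \cite{clark}.

\section{Model and Preliminaries}
\label{sec:model}
This section recalls the dynamics and the synchronization goal of \cite{clark}.

\subsection{System Model}
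Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\ldots,n\}$, with neighbor sets $N(v)$ and couplings $K_{uv}=K_{vu}>0$ on its edges. The nodes of a nonempty set $A\subseteq V$ are inputs, pinned to a common reference that rotates at constant frequency. We measure the phases $\theta_v$ and the intrinsic frequencies $\omega_v$ relative to this reference. The state then lies in the subspace
$$H=\{\bt\in\mathbb{R}^n:\theta_v=0\mbox{ for all }v\in A\}$$
and evolves according to
\begin{equation}
\label{eq:KM}
\dot\theta_v=\omega_v-\sum_{u\in N(v)}K_{uv}\sin(\theta_v-\theta_u),\qquad v\notin A.
\end{equation}
The vector field is smooth and bounded, so solutions are unique and exist for all time. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

\subsection{Definition of Synchronization}
Fix a tolerance $\gamma\in[0,\pi/4]$ and bounds $0\leq\theta_v^0\leq\theta_v^{max}$. The initial, safe, and target sets are
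\begin{align*}
\Lambda_{init}&=\{\bt\in H:|\theta_v|\leq\theta_v^0\mbox{ for all }v\},\\
\Lambda_{bound}&=\{\bt\in H:|\theta_v|\leq\theta_v^{max}\mbox{ for all }v\},\\
\Lambda_{final}&=\{\bt\in H:|\theta_v|\leq\gamma\mbox{ for all }v\}.
\end{align*}

\begin{definition}
\label{def:goal}
The input set $A$ \emph{guarantees practical synchronization} if every solution starting in $\Lambda_{init}$ (i) converges to a point of $\Lambda_{final}$ and (ii) lies in $\Lambda_{bound}$ for all $t\geq0$.
\end{definition}

A set is \emph{positive invariant} if every solution starting in it stays in it for all $t\geq 0$.

\section{Sufficient Condition for Practical Synchronization}
\label{sec:conditions}
We first state and prove the main theorem. We then record two by-products of the proof and give an example.

\subsection{Statement and Proof}
\begin{theorem}[{\cite[Theorem 2]{clark}}]
\label{thm:main}
Let $\Lambda_{PI}$ be a set such that
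\begin{itemize}
\item[(a)] $\Lambda_{init}\subseteq\Lambda_{PI}\subseteq\Lambda_{bound}$,
\item[(b)] $\Lambda_{PI}$ is positive invariant, and
\item[(c)] every solution starting in $\Lambda_{PI}$ lies in $\Lambda_{final}$ for all sufficiently large $t$.
\end{itemize}
Then $A$ guarantees practical synchronization. Moreover, $\dot{\bt}(t)\to0$ for every solution starting in $\Lambda_{init}$.
\end{theorem}

\begin{IEEEproof}
Let $\bt(0)\in\Lambda_{init}$. Conditions (a) and (b) give (ii). For (i), put
$$U(\bt)=-\sum_{\{u,v\}\in E}K_{uv}\cos(\theta_v-\theta_u)-\sum_{v\notin A}\omega_v\theta_v.$$
This function is convex on $\Lambda_{final}$, because there all phase differences lie in $[-\pi/2,\pi/2]$, where $-\cos$ is convex. Equation (\ref{eq:KM}) says that $\dot\theta_v=-\partial U/\partial\theta_v$ for $v\notin A$, so $\frac{d}{dt}U(\bt(t))=-\|\dot{\bt}\|^2\leq0$.

By (c) and compactness, $\bt(t_k)\to\bt^*$ for some $\bt^*\in\Lambda_{final}$ and some times $t_k\to\infty$. Since $U$ does not increase along the solution, $U(\bt^*)\leq U(\bt(t))$ for all $t$. The input coordinates of $\bt-\bt^*$ vanish, so for all large $t$ convexity gives
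\begin{equation}
\label{eq:key}
\begin{split}
\frac{d}{dt}\,\frac12\|\bt-\bt^*\|^2&=\langle\nabla U(\bt),\bt^*-\bt\rangle\\
&\leq U(\bt^*)-U(\bt)\leq0.
\end{split}
\end{equation}
Thus $\|\bt(t)-\bt^*\|$ is eventually nonincreasing, and it tends to zero along $t_k$. Hence $\bt(t)\to\bt^*$. By (\ref{eq:KM}), $\dot{\bt}(t)$ then has a limit, which is zero because $\bt(t)$ is bounded.
\end{IEEEproof}

\subsection{Consequences of the Proof}
For $\gamma<\pi/4$, the consensus argument also yields an exponential rate, although \cite[Theorem 2]{clark} does not state one. This information is not lost. Since $G$ is connected and $A\neq\emptyset$, there is $\lambda>0$ with
$$\sum_{\{u,v\}\in E}K_{uv}(z_v-z_u)^2\geq\lambda\|\mathbf{z}\|^2\qquad(\mathbf{z}\in H).$$
On $\Lambda_{final}$, the Hessian of $U$ restricted to $H$ is therefore at least $\mu=\lambda\cos2\gamma>0$. The bound in (\ref{eq:key}) improves from $0$ to $-\frac{\mu}{2}\|\bt-\bt^*\|^2$, so $\|\bt(t)-\bt^*\|^2=O(e^{-\mu t})$.

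The proof also applies when the bounds are placed on edges, as in the power system application of \cite{clark}.

\begin{corollary}
\label{cor:edge}
Let $\bt(t)$, $t\geq0$, be a bounded solution such that $\cos(\theta_v(t)-\theta_u(t))\geq0$ for all $\{u,v\}\in E$ and all large $t$. Then $\bt(t)$ converges and $\dot{\bt}(t)\to0$.
\end{corollary}

\begin{IEEEproof}
By continuity, each edge difference eventually stays in a single interval $2\pi k+[-\pi/2,\pi/2]$, with $k\in\mathbb{Z}$ depending on the edge. These constraints define a closed convex set on which $U$ is convex. Boundedness provides a cluster point in this set, and the argument of Theorem \ref{thm:main} applies.
\end{IEEEproof}

\subsection{Example}
Take two nodes with $A=\{1\}$ and $K_{12}=\omega_2=1$. Then $\dot\theta_2=1-\sin\theta_2$, which is solved by
$$\theta_2(t)=\frac{\pi}{2}-2\arctan\frac{1}{1+t}.$$
Corollary \ref{cor:edge} applies, but $\dot\theta_2(t)=2/(1+(1+t)^2)$. An argument that works through exponential consensus of the frequencies therefore cannot prove the corollary.

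\section{Connectivity Criteria for Input Selection}
\label{sec:graph}
The input selection method of \cite{clark} certifies (a)--(c) through reachability in an augmented graph. In this section, we obtain both certificates from one inequality and then compare them with the original statements.

\subsection{The Augmented Graph}
Assume that every $\theta_v^{max}$ is positive. Fix an integer $M\geq1$ and set $h_v=\theta_v^{max}/M$. The directed graph $\tilde G$ has nodes $v_m$, for $v\in V$ and $0\leq m\leq M$, and an arc from $u_l$ to $v_m$ whenever $u\in N(v)$. Each node $v_m$ carries a compact interval $I(v_m)$, specified in the theorems below. Define
\begin{align*}
\alpha_{uv}(m,l)&=\min_{x\in I(v_m),\ |y|\leq lh_u}K_{uv}\sin(x-y),\\
\tau(v_m)&=\sum_{u\in N(v)}\alpha_{uv}(m,0)-|\omega_v|.
\end{align*}
The arc from $u_l$ to $v_m$ has weight $\alpha_{uv}(m,l)-\alpha_{uv}(m,l+1)\geq0$ if $l<M$, and weight $0$ if $l=M$.

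A \emph{level vector} is a vector $X\in\{0,\ldots,M\}^n$ that vanishes on $A$. It determines a box and a set of nodes,
\begin{align*}
\Lambda(X)&=\{\bt\in H:|\theta_u|\leq X_uh_u\mbox{ for all }u\},\\
L(X)&=\{u_l:u\in V,\ l<X_u\}.
\end{align*}
Let $w_X(v_m)$ be the total weight of the arcs from $L(X)$ to $v_m$.

\begin{lemma}
\label{lem:drift}
If $\bt\in\Lambda(X)$, $v\notin A$, $\sigma\in\{-1,1\}$, and $\sigma\theta_v\in I(v_m)$, then
$$\sigma\dot\theta_v\leq w_X(v_m)-\tau(v_m).$$
\end{lemma}

\begin{IEEEproof}
Since the sine is odd, (\ref{eq:KM}) gives
$$\sigma\dot\theta_v\leq|\omega_v|-\sum_{u\in N(v)}\alpha_{uv}(m,X_u).$$
This is the stated bound, because the weights telescope to $w_X(v_m)=\sum_{u\in N(v)}[\alpha_{uv}(m,0)-\alpha_{uv}(m,X_u)]$.
\end{IEEEproof}

\subsection{Criterion for Positive Invariance}
\begin{definition}
A spanning subgraph of $\tilde G$ is of \emph{class} $\mathcal{T}$ if, at each node $v_m$ with $v\notin A$, either no incoming arc is deleted or the deleted incoming arcs have total weight less than $\tau(v_m)$.
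\end{definition}

\begin{theorem}
\label{thm:T}
Let $I(v_m)=\{mh_v\}$ and
$$V'=\{v_m:v\in V,\ m\leq\lceil\theta_v^0/h_v\rceil\}.$$
Suppose that, in some class-$\mathcal{T}$ subgraph, the set $R$ consisting of $V'$ and all nodes reachable from it contains no $v_M$ with $v\notin A$. Then (a) and (b) hold with $\Lambda_{PI}=\Lambda(X)$ for some level vector $X$.
\end{theorem}

\begin{IEEEproof}
For $v\notin A$, let $X_v$ be the least $m$ with $v_m\notin R$. Then $\theta_v^0<X_vh_v\leq\theta_v^{max}$, which gives (a), and $L(X)\subseteq R$.

Fix $v\notin A$ and put $m=X_v$. Every arc from $R$ to $v_m$ has been deleted. There is at least one such arc, since $u_0\in R$ for each $u\in N(v)$. Hence $w_X(v_m)<\tau(v_m)$. By Lemma \ref{lem:drift}, the vector field points strictly inward on every face $\theta_v=\pm X_vh_v$, $v\notin A$, of $\Lambda(X)$. A solution at any point of this box therefore stays in it for some positive time. Since the box is closed, the solution never leaves, which gives (b).
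\end{IEEEproof}

\subsection{Criterion for Convergence to $\Lambda_{final}$}
\begin{definition}
A spanning subgraph of $\tilde G$ is of \emph{class} $\mathcal{U}$ if, at each node $v_m$, either no incoming arc is deleted or the retained incoming arcs have total weight at least $\tau(v_m)$.
\end{definition}

\begin{theorem}
\label{thm:U}
Let $I(v_m)=[(m-1)h_v,\theta_v^{max}]$. Let $\Lambda_{PI}=\{\bt\in H:|\theta_v|\leq\theta_v^{PI}\mbox{ for all }v\}$ be positive invariant, where $0\leq\theta_v^{PI}\leq\theta_v^{max}$ and $\theta_v^{PI}=0$ on $A$. Put $r(v)=\lceil\gamma/h_v\rceil$ and
$$V''=\{u_l:u\in V,\ l\geq\lceil\theta_u^{PI}/h_u\rceil\}.$$
Suppose that every class-$\mathcal{U}$ subgraph contains, for each $v$ with $\theta_v^{PI}>\gamma$, a directed walk of positive length from $V''$ to $v_{r(v)}$. Then (c) holds.
\end{theorem}

\begin{IEEEproof}
Fix a solution starting in $\Lambda_{PI}$. Let $X_v$ be the least integer such that $|\theta_v(t)|\leq X_vh_v$ for all large $t$. By invariance, $X$ is a level vector and $L(X)\cap V''=\emptyset$. Also, $\bt(t)\in\Lambda(X)$ for all large $t$. Call $v_m$ \emph{low} if $X_v\geq1$ and $m\leq X_v$.

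Every low node satisfies $w_X(v_m)\geq\tau(v_m)$. Otherwise, Lemma \ref{lem:drift} gives $\delta>0$ such that, for large $t$, $\frac{d}{dt}|\theta_v|\leq-\delta$ whenever $|\theta_v|>(X_v-1)h_v$. Then $|\theta_v|$ would eventually stay at most $(X_v-1)h_v$, contrary to the choice of $X_v$.

We therefore obtain a class-$\mathcal{U}$ subgraph by deleting all arcs that enter a low node from outside $L(X)$. The nodes of $L(X)$ are themselves low. In this subgraph, a walk of positive length that ends at a low node must thus start in $L(X)$, and hence not in $V''$.

If $\theta_v^{PI}>\gamma$, it follows that $v_{r(v)}$ is not low. So $X_v=0$ or $X_v<r(v)$, and in both cases $X_vh_v\leq\gamma$. If $\theta_v^{PI}\leq\gamma$, then $|\theta_v(t)|\leq\gamma$ by invariance.
\end{IEEEproof}

When Theorem \ref{thm:T} applies and its box meets the hypothesis of Theorem \ref{thm:U}, Theorem \ref{thm:main} shows that $A$ guarantees practical synchronization.

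\subsection{Comparison with the Original Criteria}
Theorem \ref{thm:T} uses the weights of \cite[Theorem 5]{clark}, and it admits every class-$\mathcal{T}$ subgraph of \cite{clark}, where the threshold is $\tau(v_m)-\epsilon$ for some $\epsilon>0$. The amendment concerns $V'$, which in \cite{clark} contains only the copies with $m=\lceil\theta_v^0/h_v\rceil$. Reachability from that smaller set does not suffice.

To see this, take the path $1$--$2$--$3$ with $A=\{1\}$, unit couplings, zero intrinsic frequencies, $M=1000$, and
$$\bt^0=(0,\,0.5,\,0),\qquad\bt^{max}=(1,\,1,\,0.01).$$
Delete all arcs into copies of node $1$ and all arcs leaving
$$S=\{1_0\}\cup\{2_0,\ldots,2_6,2_{500}\}\cup\{3_0,\ldots,3_{999}\}.$$
An arc out of a copy of $u$ weighs at most $h_u$. So each $2_m\notin S$ loses weight at most $0.011$, against $\tau(2_m)\geq2\sin0.007$, and $3_{1000}$ loses at most $0.008$, against $\tau(3_{1000})=\sin0.01$. The subgraph is of class $\mathcal{T}$, even with $\epsilon=0.001$, and no $v_M$ is reachable from $\{1_0,2_{500},3_0\}\subseteq S$. Yet the solution starting at $\bt^0$ leaves $\Lambda_{bound}$. Indeed, $|\dot\theta_2|\leq2$ keeps $\theta_2$ in $[0.3,0.7]$ for $t\leq0.1$. If $|\theta_3|\leq0.01$ throughout that time, then $\dot\theta_3\geq\sin0.29$ and $\theta_3(0.1)>0.02$, a contradiction.

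Theorem \ref{thm:U} makes three conventions explicit that the statement of \cite[Theorem 6]{clark} does not. The hypothesis is imposed on every class-$\mathcal{U}$ subgraph, as in the original proof. Walks of length zero do not count. A node that cannot meet its threshold keeps all its incoming arcs. The set $V''$ contains the original one, as well as all copies of the inputs, which \cite{clark} adds in the proof of its Proposition 5.

The amendment concerns the intervals, which in \cite{clark} are $[(m-1)h_v,mh_v]$. If all $\theta_v^{max}\leq\pi/2$, the two choices give the same $\alpha_{uv}$. This is because $\min_{|y|\leq b}\sin(x-y)=\sin(x-b)$ for $x,b\in[0,\pi/2]$, and the right side increases with $x$. The original thresholds are then no larger than ours, so under the stated conventions the original hypothesis implies ours.

For wider safe sets, the short intervals do not suffice. Take two nodes with $A=\{1\}$, unit coupling, zero intrinsic frequencies, $\theta_1^{max}=\theta_2^{max}=\theta_2^{PI}=\theta_2^0=\pi$, $\gamma=\pi/4$, and $M=16$. With the short intervals, the node $2_{r(2)}=2_4$ has a positive threshold, so it always retains an arc from a copy of the input. However, $\theta_2\equiv\pi$ is a solution that never enters $\Lambda_{final}$.

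\section{Conclusions and Future Work}
\label{sec:conclusion}
We proved the main theorem of \cite{clark}, for all $\gamma\in[0,\pi/4]$, by observing that a trajectory that stays in the target box cannot move away from any of its cluster points. We also derived amended forms of the two connectivity criteria from one bound on the outward velocity of a phase. We did not revisit the submodularity results or the approximation guarantees of \cite{clark}.

The potential used in the proof relies on symmetric coupling, which is a standing assumption of \cite{clark}. It would be useful to have an equally short argument for directed networks, and for the second-order models used in power systems.

\begin{thebibliography}{11}
\bibitem{clark}
A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, ``Global practical synchronization in Kuramoto networks: A submodular optimization framework,'' arXiv:1411.5797.

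\bibitem{moreau}
L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{chopra}
N. Chopra and M. W. Spong, ``On exponential synchronization of Kuramoto oscillators,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 2, pp. 353--357, 2009.

\bibitem{dorfler}
F. D\"orfler and F. Bullo, ``On the critical coupling for Kuramoto oscillators,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 10, no. 3, pp. 1070--1099, 2011.

\bibitem{sahabandu}
D. Sahabandu, A. Clark, L. Bushnell, and R. Poovendran, ``Submodular input selection for synchronization in Kuramoto networks,'' arXiv:2003.12733.

\bibitem{vanhemmen}
J. L. van Hemmen and W. F. Wreszinski, ``Lyapunov function for the Kuramoto model of nonlinearly coupled oscillators,'' \emph{J. Stat. Phys.}, vol. 72, pp. 145--166, 1993.

\bibitem{gushchin}
A. Gushchin, E. Mallada, and A. Tang, ``Synchronization of heterogeneous Kuramoto oscillators with arbitrary topology,'' arXiv:1410.7448.

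\bibitem{haraux}
A. Haraux and M. A. Jendoubi, ``The convergence problem for dissipative autonomous systems: Classical methods and recent advances,'' arXiv:1502.06841.

\bibitem{ha}
S.-Y. Ha and S. W. Ryoo, ``Asymptotic phase-locking dynamics and critical coupling strength for the Kuramoto model,'' arXiv:2004.05252.

\bibitem{bruck}
R. E. Bruck, ``Asymptotic convergence of nonlinear contraction semigroups in Hilbert space,'' \emph{J. Funct. Anal.}, vol. 18, pp. 15--26, 1975.

\bibitem{dls}
A. Daniilidis, O. Ley, and S. Sabourau, ``Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions,'' arXiv:0809.0150.
\end{thebibliography}

\end{document}
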